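# A SHORT PROOF OF THE ISAACS–THRALL THEOREM

Claude

*Autonomous unpublished manuscript*

Summary: The theorem of Isaacs and Thrall on the pari-mutuel wager of greatest expected profit is deduced from one application of the Schwarz inequality. As in Thrall's statement, the probabilities and the public's stakes are positive, and the track's take may be zero. The same inequality serves whether the total wager is fixed or free.

## Introduction.

A bettor stakes $x_j\ge 0$ on the $j$-th of $n$ horses. That horse wins with probability $p_j>0$, and the public has staked $s_j>0$ on it. The track pays out a fraction $Q$ of the pool, where $0<Q\le 1$. The subscript $0$ will denote the sum of the components of a vector, so that $p_0=1$. The bettor's expected profit is

$$F(x)=Q\,(x_0+s_0)\sum_{j=1}^n\frac{p_jx_j}{s_j+x_j}-x_0. \tag{1}$$

Isaacs¹ maximized $F$ for $Q<1$. Theorem 3 of Thrall's memorandum² covers $0<Q\le1$. It gives the maximizing vector for fixed $x_0$ and for free $x_0$, asserts uniqueness when $Q<1$, and decides when the maximum is positive. All of these assertions are proved below.

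The function $F$ need not be concave (see section 5), so first-order conditions alone do not settle the problem. Thrall works in two stages. He first fixes $x_0$ and determines which face of the simplex contains the optimum. He then proves that the resulting piecewise defined function of $x_0$ is differentiable, and studies its critical points and its behavior at zero and infinity. Feldman, Lai and Zhang³ give a short multiplier argument for the first stage only. Bayraktar and Munk⁴ treat two horses with a bounded total.

Here we instead raise the probabilities of the horses that are not worth backing. This cannot lower the right side of (1), and it has no effect on a wager that avoids those horses. If the raised numbers add up to $1/Q$, the track's take disappears, and the Schwarz inequality gives the maximum. No derivatives, compactness argument, or induction are needed.

Several ingredients are old. Minimizing a sum of reciprocals by the Schwarz inequality is familiar from sampling theory,⁵ and Thrall uses that inequality to find the sign of the optimal profit when $Q=1$. Our candidate vectors are Thrall's, written in the usual "water-filling" form. The amounts added to the probabilities play the part of Kuhn–Tucker multipliers. A similar threshold occurs in Long's account⁶ of Kelly's logarithmic problem at fixed odds. The step I have not seen elsewhere is absorbing the take into the probabilities, which removes the second stage.

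Section 1 proves the inequality. Sections 2 and 3 each choose a value of its parameter and read off Thrall's formulas; Theorems 1 and 2 together contain his Theorem 3. Section 4 gives two applications, and section 5 gives two examples.

---

¹ Isaacs, R., "Optimal Horse Race Bets," *Amer. Math. Monthly* 60 (1953), 310–315. See also Levin, N., "Optimal Bets in Pari-Mutuel Systems," in *Efficiency of Racetrack Betting Markets* (Hausch, Lo and Ziemba, eds.), 1994. I have not had access to these two texts, so the comparison of proofs above does not cover them.

² Thrall, R. M., "Some Results in Non-Linear Programming," RAND RM-909, 1952.

³ Feldman, M., Lai, K., and Zhang, L., "A Price-Anticipating Resource Allocation Mechanism for Distributed Shared Clusters," arXiv:cs/0502019, 2005, §4.1.

⁴ Bayraktar, E., and Munk, A., "High-Roller Impact: A Large Generalized Game Model of Parimutuel Wagering," arXiv:1605.03653, 2016, Proposition 4.2.

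⁵ Stuart, A., "A Simple Presentation of Optimum Sampling Results," *J. Roy. Statist. Soc. B* 16 (1954), 239–241.

⁶ Long, C. D., "Single-Event Multinomial Full Kelly via Implicit State Positions," arXiv:2603.13581, 2026.

## §1. An Inequality.

Put $\rho_j=p_j/s_j$, and number the horses so that $\rho_1\le\cdots\le\rho_n$. For $z>0$ define vectors $r=r(z)$, $w=w(z)$ and $X(z)$ by

$$r_j=\max(p_j,\,zs_j),\qquad w_j=\sqrt{r_js_j/z}, \tag{2}$$

$$X_j(z)=w_j-s_j=\max\left(0,\ \sqrt{p_js_j/z}-s_j\right). \tag{3}$$

Thus $r_j>p_j$ exactly when $\rho_j<z$, and $X_j(z)=0$ exactly when $\rho_j\le z$.

Take any $x\ge0$ and write $u=s+x$. Then

$$\sum_j\frac{p_jx_j}{u_j}\ \le\ \sum_j\frac{r_jx_j}{u_j}\ =\ r_0-z\sum_j\frac{w_j^2}{u_j}\ \le\ r_0-\frac{zw_0^2}{u_0}. \tag{4}$$

The last step is the Schwarz inequality for the vectors $(\sqrt{u_j})$ and $(w_j/\sqrt{u_j})$. It is an equality exactly when $u$ is proportional to $w$. Multiplying (4) by $Qu_0$ and subtracting $x_0=u_0-s_0$ gives

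$$F(x)\ \le\ (Qr_0-1)(x_0+s_0)+s_0-Qzw_0^2, \tag{5}$$

with equality if and only if

$$x_j=0\ \text{ whenever }\rho_j<z,\qquad\text{and}\qquad s+x=cw\ \text{ for some } c>0. \tag{6}$$

In particular, **equality holds at $x=X(z)$.**

The right side of (5) is independent of $x$ if $x_0$ is prescribed, and also if $Qr_0=1$. These two cases give the two halves of the theorem.

## §2. The Problem with Fixed Total.

Prescribe $x_0=b>0$. (If $b=0$, only $x=0$ is admissible.) By (3), the sum $X_0(z)$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\rho_n]$. Choose $z$ so that $X_0(z)=b$. By (5), $X(z)$ maximizes $F$ among the vectors of total $b$. Any such maximizer satisfies (6), and comparing totals gives $c=1$. So $X(z)$ is the only one.

It remains to express this answer in Thrall's notation. Let

$$\sigma_t=\sum_{j\ge t}s_j,\qquad \tau_t=\sum_{j\ge t}\sqrt{p_js_j},\qquad y_t=\frac{\tau_t}{\sqrt{\rho_t}}-\sigma_t=X_0(\rho_t). \tag{7}$$

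Since $z<\rho_n$, exactly one index $t$ satisfies $\rho_{t-1}\le z<\rho_t$. As $X_0$ is strictly decreasing, this condition is equivalent to

$$y_t<b\le y_{t-1}. \tag{8}$$

For $t=1$, the inequality involving $t-1$ is omitted in both places. The positive components of $X(z)$ are those with $j\ge t$, and adding them gives $b=\tau_t/\sqrt z-\sigma_t$. Solving for $1/\sqrt z$ and substituting in (3) yields the first half of the result.

**Theorem 1.** *Let $s>0$, $p>0$, $p_0=1$, $\rho_1\le\cdots\le\rho_n$ and $0<Q\le1$. For each $b>0$, exactly one $t$ satisfies (8). The unique vector that maximizes $F$ subject to $x\ge0$ and $x_0=b$ is*

$$x_j=0\quad(j<t),\qquad x_j=\lambda_t\sqrt{p_js_j}-s_j\quad(j\ge t),\qquad\text{where }\ \lambda_t=\frac{b+\sigma_t}{\tau_t}. \tag{9}$$

## §3. The Problem with Free Total.

By (2), the sum $r_0(z)$ increases continuously and strictly from $1$ to $\infty$ on $[\rho_1,\infty)$. Let $\bar z$ be the point of this interval at which

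$$r_0(\bar z)=1/Q. \tag{10}$$

With $z=\bar z$ the right side of (5) is constant. Hence $\bar x=X(\bar z)$ maximizes $F$ over all $x\ge0$, and the maximizers are exactly the non-negative solutions of (6).

Since $\bar z\ge\rho_1$, we have $w_1=s_1$, so the constant in (6) is $c=1+x_1/s_1$. If $Q<1$, then $\bar z>\rho_1$, and (6) forces $x_1=0$. Thus $c=1$ and $x=\bar x$. If $Q=1$, then $\bar z=\rho_1$ and the first condition in (6) is empty. The maximizers are then the vectors $cw-s$ with $c\ge1$.

Because $F(0)=0$, the maximum is positive unless $x=0$ satisfies (6). That happens exactly when $w=s$, that is, when $\bar z\ge\rho_n$. Since $r_0(\rho_n)=\rho_ns_0$,

$$\max F>0\iff \bar z<\rho_n\iff 1/Q<\rho_ns_0. \tag{11}$$

Finally we solve (10). Put $q=(1-Q)/Q$. On an interval $\rho_{t-1}\le z<\rho_t$, with $2\le t\le n$, the equation $r_0(z)=1/Q$ reads $\sum_{j<t}(zs_j-p_j)=q$. So $\bar z$ lies in this interval if and only if

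$$\rho_{t-1}\le z_t<\rho_t,\qquad\text{where }\ z_t=\frac{q+\sum_{j<t}p_j}{\sum_{j<t}s_j}, \tag{12}$$

and then $\bar z=z_t$. These intervals are disjoint and cover $[\rho_1,\rho_n)$. Therefore (12) holds for exactly one $t$ if $\bar z<\rho_n$, and for none otherwise. We have now established the second half of the result.

**Theorem 2.** *Let $s>0$, $p>0$, $p_0=1$, $\rho_1\le\cdots\le\rho_n$ and $0<Q\le1$, and let $\bar z\ge\rho_1$ solve (10). Then $F$ attains its maximum over $x\ge0$ at $\bar x=X(\bar z)$, and*

$$\max F=s_0-Q\Big(\sum_j\sqrt{s_j\max(p_j,\bar zs_j)}\Big)^2. \tag{13}$$

*(a) If $Q>s_n/(p_ns_0)$, the maximum is positive and exactly one $t$ satisfies (12). The vector $\bar x$ is given by (9) with this $t$ and with $b=\bar x_0$, where*

$$\Big(\frac{\bar x_0+\sigma_t}{\tau_t}\Big)^2=\frac1{z_t}. \tag{14}$$

*(b) If $Q\le s_n/(p_ns_0)$, the maximum is zero, no $t$ satisfies (12), and $\bar x=0$.*

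*(c) If $Q<1$, then $\bar x$ is the only maximizer. If $Q=1$, the maximizers are the vectors with components $\lambda\sqrt{p_js_j}-s_j$, where $\lambda\ge1/\sqrt{\rho_1}$.*

Our (8) is Thrall's (23), our (9) combines his (21) and (24), and our (14) and (12) are his (40) and (41).

## §4. Applications.

Thrall's minimization problem concerns $f(x)=\sum_j p_js_j/(s_j+x_j)$. When $x_0=b>0$ we have $F=Q(b+s_0)(1-f)-b$. Hence (9) is also the unique minimizer of $f$ among non-negative vectors of total $b$. Substitution gives the minimum value

$$\sum_{j<t}p_j+\frac{\tau_t^2}{b+\sigma_t},$$

which recovers his Theorem 1.

He also considers a bettor who may stake any total up to a limit $b>0$. If $b\ge\bar x_0$, the wager $\bar x$ is admissible and therefore optimal. If $b<\bar x_0$, choose $z$ with $X_0(z)=b$. Then $z>\bar z$, so $Qr_0(z)>1$ and the right side of (5) increases strictly with $x_0$. Consequently (9) is the unique best wager under the limit.

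## §5. Two Examples.

Take Thrall's data: $p=(.2,.3,.2,.3)$, $s=(5,4,2,3)$ and $Q=.9$. The probabilities must be raised to a total of $10/9$. Raising only the first gives $r=(14/45,\,.3,\,.2,\,.3)$ and $z=14/225$. This number lies between $\rho_1=.04$ and $\rho_2=.075$, so it is $\bar z$. By (3) and (13),

$$\bar x\approx(0,\ .392,\ .535,\ .803),$$

$$\max F=14-.9\left(\sqrt{14/9}+\sqrt{1.2}+\sqrt{.4}+\sqrt{.9}\right)^2\approx .143.$$

The memorandum reports a profit of $.22$. This appears to be a numerical slip, since its wager $(0,.38,.53,.79)$ also gives about $.143$ when substituted in (1).

To see that $F$ need not be concave, take $p=(\tfrac12,\tfrac12)$, $s=(1,1)$ and $Q=1$. At the equally spaced points $(0,0)$, $(2,1)$ and $(4,2)$, the values of $F$ are $0$, $-1/12$ and $-2/15$. The middle value is below the mean $-1/15$ of the other two. Changing $Q$ multiplies $F$ by a positive constant and adds a linear function, so concavity fails in this example for every $0<Q\le1$.
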